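# AUXILIARY VARIABLES IN PROJECTED DUALITY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McLinden (1977) obtained a duality model as the projection of a Fenchel-Rockafellar model with twice as many variables, and proposed such projections as a general construction. We determine how far the doubling can be reduced in finite dimensions. Models with $a$ auxiliary minimizing variables and $b$ auxiliary maximizing variables yield all finite saddle functions on products of open convex sets in $R^n\times R^m$ if and only if $a\ge m$ or $b\ge n$. Otherwise an explicit cubic cannot even be approximated. No closedness, smoothness or attainment is required of the models.

The obstruction is a rank condition on mixed second derivatives. For $C^2$ saddle functions with definite Hessians in each argument, this condition is also sufficient near every point of a dense open set, though not globally. For Lagrangians of separably constrained convex programs, all admissible pairs $(a,b)$ are found globally. Every monotone trade-off between $a$ and $b$ that admits $(m,0)$ and $(0,n)$ occurs, and testing a given pair is NP-hard.

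AMS (MOS) Subject Classification: Primary 90C25; Secondary 49N15, 90C47

Key Words: Saddle functions, Suboptimizations, Bilinear coupling, Lower bounds, Separable programming

## EXPLANATION

A minimax problem is especially convenient when its two groups of variables interact only through a matrix. A convex-concave problem can be given this form by adding variables, which are afterwards optimized out. The paper asks how many must be added to each group. In the worst case, one group must be enlarged by the full size of the other. For particular problems far fewer may do, and the paper gives the exact numbers for convex programs with separable constraints.

**1. Introduction.** Consider a minimax problem whose payoff $K(x,y)$ is convex in $x\in R^n$ and concave in $y\in R^m$. Suppose we wish to write
$$K(x,y)=\inf_{z\in R^a}\ \sup_{w\in R^b}\ \{h(x,z)-g(y,w)+\langle A(x,z),(y,w)\rangle\},\tag{1.1}$$
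with $h$ and $g$ convex and $A$ linear. The expression in braces is the Lagrangian of the Fenchel-Rockafellar model [13], which is also the form required by primal-dual methods such as [2]. The functions $h$ and $g$ may be extended-real-valued, so arbitrary cone constraints are included. Our object is to find the pairs $(a,b)$ for which (1.1) is possible, exactly or approximately.

Rockafellar's correspondence between saddle functions and convex functions [14, §33] provides such a representation with $(a,b)=(m,0)$, and another with $(a,b)=(0,n)$. In 1977, L. McLinden [10, §§5,6] used auxiliary variables on both sides at once. He exhibited his cone-augmented primal, dual and Lagrangian problems as the image of a model with $(a,b)=(m,n)$. There the extra variables serve to keep the cones apart from the objective functions. He then proposed a general study of such projections, and it is this general construction that we examine.

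Later work has been constructive. Cox, Juditsky and Nemirovski [3] used saddle functions induced by larger ones for decomposition. Juditsky and Nemirovski [7] gave a calculus of conic representations of saddle functions, which was automated in [15]. Lower bounds for lifts of convex sets, as in [6], depend on restricting the cones allowed, and no such restriction is made here. The closest precedent for our method is the use of ranks of derivative matrices by Leontief [9] for functional separability and by Abelson [1] for smooth communication protocols. Those arguments concern exact compositions of differentiable maps. We know of no earlier lower bound for (1.1).

We show that either half of McLinden's doubling yields every saddle function, while $(a,b)=(m-1,n-1)$ yields only a nowhere dense class. Thus, in the worst case, $n+m-2$ auxiliary variables divided in this way cannot replace $\min(n,m)$ variables placed on one side. Individual functions behave differently, and their requirements are governed by one geometric condition.

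The plan is as follows. In §2 arbitrary models are reduced to smooth ones. The rank condition is derived in §3 and applied to a cubic in §4. In §5 we prove its local converse for $C^2$ functions with definite Hessians and show that the converse fails globally. In §6 separable programs are treated completely, followed by an example built from a gauge and an antigauge. Some remaining questions are noted in §7. Standard facts of convex analysis are taken from [14].

**2. Models and their images.** Throughout, $n,m\ge1$, and $C\subset R^n$ and $D\subset R^m$ are nonempty open convex sets. A *saddle function* is a finite function on $C\times D$ which is convex in $x$ and concave in $y$. We write $\xi=(x,z)$ and $\eta=(y,w)$.

A *model of type* $(a,b)$ consists of proper convex functions $h$ on $R^{n+a}$ and $g$ on $R^{m+b}$, not necessarily closed, and a linear map $A:R^{n+a}\to R^{m+b}$. Its Lagrangian is
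$$L(\xi,\eta)=h(\xi)-g(\eta)+\langle A\xi,\eta\rangle .$$
In the notation of [10], $g=-k^*$ and the sign of $A$ is reversed. The two *images* of the model are
$$\overline K(x,y)=\inf_z\sup_w L,\qquad \underline K(x,y)=\sup_w\inf_z L,$$
where $z$ and $w$ are restricted by $h(x,z)<\infty$ and $g(y,w)<\infty$.

A saddle function $K$ *has type* $(a,b)$ if some model of that type satisfies $\overline K=\underline K=K$ on $C\times D$. It has *approximate type* $(a,b)$ if, for every finite set $E\subset C\times D$ and every $\varepsilon>0$, one of the two images of some model of that type is within $\varepsilon$ of $K$ on $E$. Our constructions give the first property, and our main lower bounds exclude the second.

Both properties persist when $a$ or $b$ is increased, or when $C$ and $D$ are shrunk. They are unaffected by separate affine changes of the variables $x$ and $y$, and by adding an affine function or a bilinear form to $K$.

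We first recall the classical upper bound.

PROPOSITION 1. *Every saddle function has type $(m,0)$ and type $(0,n)$.*

PROOF. Put $h(x,z)=\sup_{y\in D}\{K(x,y)-\langle z,y\rangle\}$ for $x\in C$, and $h=+\infty$ otherwise. Then $h$ is convex, and $h(x,z)+\langle z,y\rangle\ge K(x,y)$ on $C\times D$. Equality holds when $z$ is a supergradient of $K(x,\cdot)$ at $y$. This gives type $(m,0)$, with $g=0$. The other assertion is symmetric. ∎

Call a model *regular* if $h$ and $g$ are finite, $C^\infty$ and strongly convex. For each $(x,y)$, its Lagrangian then has a unique saddle point $(z,w)$. The Hessian of $L$ in $(z,w)$ is invertible, because its diagonal blocks are definite and of opposite signs. Hence the saddle point depends smoothly on $(x,y)$ and on $A$. The two images coincide and form a smooth saddle function on $R^n\times R^m$.

PROPOSITION 2. *If $K$ has approximate type $(a,b)$, then it is a locally uniform limit on $C\times D$ of images of regular models of type $(a,b)$. If $b\le n$, the last $b$ rows of $A$ in these models may be taken linearly independent.*

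PROOF. Take any model and a finite set $E$ on which $\overline K$ is finite. We approximate $\overline K$ on $E$ by the image of a regular model. The argument for $\underline K$ is symmetric.

Given finitely many points of the domain of a convex function $f$, define its *interpolant* to be the greatest convex function not exceeding $f$ at those points. The interpolant is polyhedral with compact domain. It majorizes $f$ and agrees with $f$ at the given points.

For each $(x,y)\in E$, choose $z$ within $\varepsilon$ of attaining the outer infimum. Replace $h$ by its interpolant at the points $(x,z)$ so obtained. This raises $\overline K$ on $E$ by at most $\varepsilon$.

For $(x,y)\in E$, the admissible $z$ now form a polytope on which $h(x,\cdot)$ is continuous. For each such $z$, some admissible $w$ satisfies $L>\overline K(x,y)-\varepsilon$. By compactness, finitely many $w$ serve for all $z$. Replace $g$ by its interpolant at all the resulting points $(y,w)$. This lowers $\overline K$ on $E$ by at most $\varepsilon$.

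Both functions are now polyhedral with compact domains. So for each $(x,y)\in E$ there is a saddle point $\bar\xi=(x,\bar z)$, $\bar\eta=(y,\bar w)$. By the polyhedral sum rule [14, Theorem 23.8], $h$ has an affine minorant $\ell$, exact at $\bar\xi$, such that $\ell(x,z)+\langle A(x,z),\bar\eta\rangle$ is constant in $z$. Likewise $g$ has an affine minorant $\ell'$, exact at $\bar\eta$, such that $\langle A\bar\xi,(y,w)\rangle-\ell'(y,w)$ is constant in $w$. Summing over the minorants belonging to the points of $E$, put
$$h_\nu(\xi)=\frac1\nu\Big(|\xi|^2+\log\sum e^{\nu\ell(\xi)}\Big),\qquad g_\nu(\eta)=\frac1\nu\Big(|\eta|^2+\log\sum e^{\nu\ell'(\eta)}\Big).$$
With $A$, these define a regular model. Since $h_\nu\ge\ell$ and $g_\nu\ge\ell'$, its image $K_\nu$ satisfies
$$h(\bar\xi)-g_\nu(\bar\eta)\ \le\ K_\nu(x,y)-\langle A\bar\xi,\bar\eta\rangle\ \le\ h_\nu(\bar\xi)-g(\bar\eta).$$
Both bounds tend to $h(\bar\xi)-g(\bar\eta)$ as $\nu\to\infty$. Hence $K_\nu\to\overline K$ on $E$. If $b\le n$, a small perturbation of $A$ in the regular model makes the last $b$ rows independent, with arbitrarily small effect on $E$.

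Now let $E$ exhaust a countable dense set $C'\times D'$ and let $\varepsilon\to0$. We obtain regular images converging to $K$ on that set. By [14, Theorems 35.1 and 35.4], they converge to $K$ locally uniformly on $C\times D$. ∎

The projection in [10, §6] also acts directly on the perturbed primal problem. The next statement shows that our lower bounds apply to that formulation without any constraint qualification.

COROLLARY 2A. *Let $h$ be proper convex on $R^{n+a}$, let $k$ be proper concave on $R^{m+b}$, and put*
$$F(x,u)=\inf_z\{h(x,z)-k(A(x,z)+(u,0))\}.$$
*If $K(x,y)=\inf_u\{F(x,u)+\langle u,y\rangle\}$ is finite on $C\times D$, then it has approximate type $(a,b)$.*

PROOF. Choose nearly optimal $(z,u)$ for each point of $E$, and replace $h$ and $-k$ by the corresponding interpolants. This changes $K$ on $E$ arbitrarily little. The function
$$s\mapsto\inf_u\{\langle u,y\rangle-k(A\xi+(u,s))\}$$
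is now proper and polyhedral, so it equals its biconjugate. Its value at $0$ is therefore $\sup_w\{k^*(\eta)-\langle A\xi,\eta\rangle\}$, where $k^*$ is the concave conjugate. Thus the modified $K$ is the image $\overline K$ of the model $(h,-k^*,-A)$. ∎

**3. The rank condition.** Suppose $K$ is differentiable in $y$, and put $q=\nabla_yK$. Wherever $q(\cdot,y)$ is differentiable at $x$, its derivative $M(x,y):R^n\to R^m$ is called a *mixed Hessian* of $K$. The graph $\operatorname{gph}M$ of a mixed Hessian is an $n$-dimensional subspace of $R^n\times R^m$.

For $0\le a\le m$ and $0\le b\le n$, consider the following condition.

> $(R_{a,b})$ There is a subspace $T\subset R^n\times R^m$ of dimension $n+a-b$ such that $\dim(T\cap\operatorname{gph}M)\ge n-b$ for every mixed Hessian $M$ of $K$.

The subspace $T$ must be the same at all points. The condition is automatic if $a=m$ or $b=n$. For $a=b=0$ it says that the mixed Hessian is constant.

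PROPOSITION 3. *Let $a\le m$ and $b\le n$. If $K$ is differentiable in $y$ and has approximate type $(a,b)$, then $(R_{a,b})$ holds.*

PROOF. First suppose that $K$ is the image of a regular model in which the last $b$ rows of $A$ are independent. Put
$$T_0=\{(\dot x,\dot q)\mid A(\dot x,\dot z)=(\dot q,0)\text{ for some }\dot z\}.$$
This is a linear image of the kernel of those rows. It therefore lies in a subspace $T$ of dimension $n+a-b$.

At the saddle point $(z,w)$ belonging to $(x,y)$, stationarity in $w$ and the envelope formula give
$$A(x,z)-\nabla g(y,w)=(q(x,y),0).\tag{3.1}$$
Hold $y$ fixed. The directions $\dot x$ in which the derivative of $w$ vanishes form a subspace of dimension at least $n-b$. Differentiating (3.1) in such a direction gives $A(\dot x,\dot z)=(M\dot x,0)$. Hence $(\dot x,M\dot x)\in T$, which proves $(R_{a,b})$ in this case.

In general, take regular images $K_\nu\to K$ from Proposition 2, with subspaces $T_\nu$ as just constructed. Let $\Pi_\nu$ be the orthogonal projection with kernel $T_\nu$. Along a subsequence, $\Pi_\nu$ converges to an orthogonal projection $\Pi$ whose kernel $T$ has dimension $n+a-b$. Fix $y\in D$ and put
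$$\phi_\nu(x)=\Pi_\nu(x,\nabla_yK_\nu(x,y)),\qquad \phi(x)=\Pi(x,q(x,y)).$$
Each $\phi_\nu$ is smooth, and its derivative has rank at most $b$ everywhere.

If $x_\nu\to x$ in $C$, the concave functions $K_\nu(x_\nu,\cdot)$ converge on $D$ to $K(x,\cdot)$. Their gradients then converge as well [14, Theorem 25.7]. It follows that $\phi_\nu\to\phi$ locally uniformly on $C$.

Suppose that $M(x_0,y)$ exists and that $\phi'(x_0)$ has rank greater than $b$. Choose linear maps $P:R^{b+1}\to R^n$ and $S:R^{n+m}\to R^{b+1}$ such that $S\phi'(x_0)P$ is the identity. Put
$$\theta_\nu(t)=S\big(\phi_\nu(x_0+Pt)-\phi(x_0)\big).$$
For small $\delta>0$ and then large $\nu$, we have $|\theta_\nu(t)-t|\le\delta/2$ on the ball $|t|\le\delta$. If $|c|\le\delta/2$, the map $t\mapsto c+t-\theta_\nu(t)$ sends that ball into itself. By Brouwer's theorem it has a fixed point, so $c$ is a value of $\theta_\nu$.

Thus the range of $\theta_\nu$ contains a ball. But the Jacobian determinant of $\theta_\nu$ vanishes identically, so its range has measure zero by Sard's theorem. This contradiction shows that $\phi'(x_0)$ has rank at most $b$. Equivalently, $\dim(T\cap\operatorname{gph}M(x_0,y))\ge n-b$. ∎

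**4. The worst case.** A quadratic saddle function has type $(0,0)$. The worst case already occurs in degree three.

In this section the coordinates are $x_0,\dots,x_{n-1}$ and $y_0,\dots,y_{m-1}$. Define
$$K_*(x,y)=|x|^2-|y|^2+\frac12\sum_{i+k+j=n-1}x_ix_ky_j+\frac12\sum_{i+j+l=n+m-1}x_iy_jy_l .$$
Its Hessian in $x$ differs from $2I$ by a matrix of norm at most $\sum|y_j|$. Its Hessian in $y$ differs from $-2I$ by one of norm at most $\sum|x_i|$. Hence $K_*$ is a saddle function on the product of the open $\ell^1$ unit balls.

PROPOSITION 4. *If $a<m$ and $b<n$, then $K_*$ does not have approximate type $(a,b)$ on any set $C\times D$ contained in that product.*

PROOF. It suffices to take $(a,b)=(m-1,n-1)$. Proposition 3 would then give an $m$-dimensional subspace $T$ meeting the graph of every mixed Hessian nontrivially.

The mixed Hessian has entries
$$M_{ji}=\begin{cases}x_{n-1-i-j}&\text{if } i+j\le n-1,\\ y_{n+m-1-i-j}&\text{if } i+j\ge n.\end{cases}$$
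As $(x,y)$ ranges over $C\times D$, these matrices fill an open subset of the space of $m\times n$ Hankel matrices. The condition $T\cap\operatorname{gph}M\ne\{0\}$ is the vanishing of a determinant, which is a polynomial in $M$. It therefore holds for every Hankel matrix.

Identify $(x,u)\in R^n\times R^m$ with the polynomial $p$ of degree less than $n+m$ determined by
$$p^{(m)}(t)=\sum_i x_it^i,\qquad u_j=(-1)^{j+1}j!\,p^{(m-1-j)}(0).$$
If $p$ vanishes to order at least $m$ at $\tau$, Taylor's formula gives
$$u_j=\int_0^\tau s^jp^{(m)}(s)\,ds=\sum_i\frac{\tau^{i+j+1}}{i+j+1}\,x_i .$$
Such polynomials form an $n$-dimensional space, so this space is the graph of a Hankel matrix.

Consequently, for every $\tau$, some nonzero member of $T$ vanishes to order at least $m$ at $\tau$. The Wronskian of a basis of $T$ then vanishes identically. This is impossible for $m$ linearly independent real polynomials. ∎

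Propositions 1 and 4 together give the threshold.

COROLLARY 4A. *For given $n,m,a,b$, the following are equivalent:*

(a) *every saddle function has type $(a,b)$;*

(b) *every saddle function given by a polynomial of degree at most three has approximate type $(a,b)$;*

(c) *$a\ge m$ or $b\ge n$.*

COROLLARY 4B. *Let $a<m$ and $b<n$, and let $B$ be a product of closed balls of positive radius in $R^n$ and $R^m$. Among the continuous convex-concave functions on $B$, with the uniform metric, those of approximate type $(a,b)$ on the interior of $B$ form a closed nowhere dense set.*

PROOF. Closedness follows from the definition. By a slight dilation, mollification, and addition of a small multiple of $|x|^2-|y|^2$, any member of the space is approximated by one which is smooth near $B$ and has definite Hessians in $x$ and in $y$.

Using a cutoff, replace this function near the center of $B$ by its quadratic Taylor polynomial. On a sufficiently small ball, the change is arbitrarily small in the $C^2$ norm. Then add a small positive multiple of $K_*$. The result is still convex-concave on $B$.

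Near the center, the result is a multiple of $K_*$ plus a quadratic. Its mixed Hessians there fill an open subset of a translate of the Hankel space. After subtraction of a bilinear form, the proof of Proposition 4 applies. ∎

**5. The local converse.** We now show that, for $C^2$ functions with definite Hessians, the rank condition is the only local obstruction at generic points. The proof uses a nonlinear form of the skeleton decomposition of a matrix of rank $r$ (see [5] for the matrix case). Geometrically, it expresses the classical factorization of a canonical relation of constant rank through a symplectic reduction. The additional task is to make the two factors convex and their coupling bilinear, without using more variables.

We need one piece of notation. Suppose a $C^2$ function $J(p,v)$ has zero gradient at the origin and an invertible Hessian in $v$ there. For small $p$ it has a unique small stationary point $v(p)$, and we write $\operatorname{stat}_vJ=J(p,v(p))$. The gradient of this function is $\nabla_pJ(p,v(p))$, so the function is $C^2$. Its quadratic Taylor part is the stationary value of the quadratic Taylor part of $J$.

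PROPOSITION 5. *Let $K$ be $C^2$ and satisfy $(R_{a,b})$ with the subspace $T$. Suppose that $\nabla^2_{xx}K$ is positive definite and $\nabla^2_{yy}K$ is negative definite at some point, and that $\dim(T\cap\operatorname{gph}M)$ is constant near that point. Then $K$ has type $(a,b)$ on a neighborhood of the point, with both suboptimizations attained.*

PROOF. *Step 1: normalization.* Move the point to the origin. If the constant dimension is $n-b+d$, then $0\le d\le\min(a,b)$, and we may replace $(a,b)$ by $(a-d,b-d)$. So assume that the dimension is $n-b$.

Let $X$ be the projection of $T$ on $R^n$, and let $W=\{u\mid(0,u)\in T\}$. For some linear map $B$,
$$T=\{(x,Bx+u)\mid x\in X,\ u\in W\}.$$
After subtracting $\langle Bx,y\rangle$ from $K$, we may assume $T=X\times W$.

Choose orthogonal coordinates $x=(\hat x,\tilde x)$ and $y=(\hat y,\tilde y)$, with $\tilde x\in X$ and $\hat y\in W$. Then $T\cap\operatorname{gph}M$ is isomorphic to the kernel of the block $\nabla^2_{\tilde y\tilde x}K$. This block therefore has constant rank $r$, and counting dimensions gives
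$$\hat x\in R^{b-r},\qquad \hat y\in R^{a-r}.$$

Make linear changes $\tilde x=(x',x'')$ and $\tilde y=(y',y'')$, with $x',y'\in R^r$, so that at the origin the block represents the form $\langle x',y'\rangle$. Subtract the affine Taylor terms of $K$, and the bilinear Taylor terms involving $\hat x$ or $\hat y$. We obtain
$$K(x,y)=\rho(x)-\sigma(y)+N(x;y).$$
Here $\rho$ and $\sigma$ are positive definite quadratic forms, the second order Taylor polynomial of $N$ is $\langle x',y'\rangle$, and $\nabla^2_{\tilde y\tilde x}N$ has rank $r$ near the origin.

*Step 2: the skeleton formula.* For $v=(\hat v,v')\in R^{a-r}\times R^r$, $\omega\in R^{b-r}$ and $\alpha,\beta\in R^r$, put
$$U(x,v)=N(x;\hat v,v',0),$$
$$V(\omega,\alpha,\beta,y)=N(\omega,\alpha,0;y)-N(\omega,\alpha,0;\hat y,\beta,0).$$
Their quadratic parts are $\langle x',v'\rangle$ and $\langle\alpha,y'-\beta\rangle$. We claim that, near the origin,
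$$N(x;y)=\operatorname{stat}_{\alpha,\beta}\{U(x,(\hat y,\beta))+V(\hat x,\alpha,\beta,y)\}.\tag{5.1}$$
The quadratic parts show that the right side is well defined. Call it $N_1$.

The quantities $(x,\hat y,\nabla_{x'}N,y'')$ form $C^1$ coordinates near the origin. In these coordinates, the derivative of $\nabla_{x''}N$ with respect to $y''$ is the Schur complement of an invertible $r\times r$ block in a matrix of rank $r$. It is therefore zero. Hence there is a $C^1$ map $\Phi$ such that
$$\nabla_{x''}N=\Phi(x,\hat y,\nabla_{x'}N).\tag{5.2}$$

Only the term $U$ in (5.1) involves $\tilde x$. Thus $\nabla_{\tilde x}N_1(x;y)=\nabla_{\tilde x}N(x;\hat y,\beta,0)$ at the stationary $\beta$, and $N_1$ also satisfies (5.2). If $x''=0$, stationarity in $\beta$ says that
$$\nabla_{y'}N(\hat x,x',0;\hat y,\beta,0)=\nabla_{y'}N(\hat x,\alpha,0;\hat y,\beta,0).$$
Near the origin this forces $\alpha=x'$. So $N_1=N$ whenever $x''=0$.

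Put $e=N-N_1$. By (5.2) and the mean value formula, $\nabla_{x''}e=\Gamma\,\nabla_{x'}e$ for a bounded continuous matrix function $\Gamma$. Start from any point sufficiently near the origin, and hold $\hat x$ and $y$ fixed. Move $x''$ along a segment to $0$, and let $x'$ follow a solution of $\dot x'=-\Gamma^{\mathsf T}\dot x''$. Such a solution exists by Peano's theorem, and it stays near the origin. Along this curve $e$ is constant, and at its end $e=0$. This proves (5.1).

*Step 3: the convex model.* Write $z=(\hat z,z')\in R^{a-r}\times R^r$ and $w=(\hat w,w')\in R^{b-r}\times R^r$. For $\varepsilon>0$ define, near the origin,
$$h(x,z)=\rho(x)-\tfrac\varepsilon2|\hat x|^2-\tfrac\varepsilon2|z'|^2+\operatorname{stat}_v\{U(x,v)-\tfrac\varepsilon2|v|^2-\langle z,v\rangle\},$$
$$\begin{aligned}g(y,w)=\sigma(y)-\tfrac\varepsilon2|\hat y|^2-\operatorname{stat}_{\omega,\alpha,\beta}\{&V(\omega,\alpha,\beta,y)+\tfrac\varepsilon2|\omega|^2-\langle\omega,\hat w\rangle\\&+\tfrac\varepsilon2|\beta|^2-\tfrac1{2\varepsilon}|w'-\beta|^2\}.\end{aligned}$$
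The required Hessians are invertible at the origin. The quadratic parts of $h$ and $g$ are
$$\rho(x)-\tfrac\varepsilon2(|\hat x|^2+|z'|^2)+\tfrac1{2\varepsilon}(|\hat z|^2+|z'-x'|^2),$$
$$\sigma(y)-\tfrac\varepsilon2(|\hat y|^2+|y'|^2)+\tfrac1{2\varepsilon}(|\hat w|^2+|w'-y'|^2).$$
Fix $\varepsilon$ so small that both are positive definite. Then $h$ and $g$ are strongly convex on small closed balls about the origin. Set them equal to $+\infty$ outside those balls, and let
$$L=h(x,z)-g(y,w)+\langle\hat z,\hat y\rangle+\langle z',w'\rangle+\langle\hat x,\hat w\rangle .$$

For small $(x,y)$, the implicit function theorem gives a small stationary point $(z,w)$ of $L$. By convexity and concavity it is a saddle point. Stationarity in $\hat z,\hat w,z',w'$ gives, respectively,
$$\hat v=\hat y,\qquad \omega=\hat x,\qquad w'=v'+\varepsilon z',\qquad w'=\beta+\varepsilon z'.\tag{5.3}$$
In particular, $v'=\beta$. The stationarity conditions defining $h$ and $g$ then include
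$$\nabla_{v'}U=\varepsilon\beta+z',\qquad \nabla_\beta V=-\varepsilon\beta-z',\qquad \nabla_\alpha V=0.$$
Hence $(\alpha,\beta)$ is the stationary point in (5.1). On substituting (5.3) in $L$, all terms cancel except $\rho-\sigma+U+V$. By (5.1), the saddle value is $K(x,y)$. ∎

COROLLARY 5A. *Let $a\le m$ and $b\le n$. Let $K$ be a $C^2$ saddle function whose Hessians in $x$ and in $y$ are everywhere definite. If $K$ has approximate type $(a,b)$, then it has type $(a,b)$ near every point of a dense open subset of $C\times D$. Moreover, the following are equivalent:*

(a) *$K$ has type $(a,b)$ near some point;*

(b) *$K$ has approximate type $(a,b)$ near some point;*

(c) *$(R_{a,b})$ holds near some point.*

PROOF. For fixed $T$, the integer $\dim(T\cap\operatorname{gph}M(x,y))$ is upper semicontinuous in $(x,y)$. It is therefore locally constant on a dense open set. Apply Propositions 3 and 5. ∎

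Proposition 5 cannot be made global, even when its hypotheses hold at every point.

*Example 1.* Let $n=1$, $m=3$, $C=(-1,1)$ and $D=\{y\mid y_1^2+y_2^2<1/9,\ |y_3|<1\}$. Put
$$K(x,y)=x^2+\tfrac x2(y_1^2-y_2^2)-\tfrac34(y_1^2+y_2^2)-y_1y_2y_3-y_3^2 .$$
The leading $2\times2$ block of $-\nabla^2_{yy}K$ has eigenvalues exceeding $3/2-\sqrt2>1/18$. Passing to the Schur complement of the last diagonal entry subtracts a matrix of norm less than $1/18$. Thus both Hessians are definite. The subspace $T=R\times R^2\times\{0\}$ contains the graph of every mixed Hessian, so $K$ has type $(2,0)$ near every point.

Suppose $K$ had type $(2,0)$ on $C\times D$. Then $K=H-g$, where $g$ is convex and
$$H(x,y)=\inf_z\{h(x,z)+\langle A(x,z),y\rangle\}$$
is concave in $y$. Choose $d\ne0$ orthogonal to the two $z$-columns of $A$. For some constant $\kappa$ we have $H(x,y+td)=H(x,y)+t\kappa x$. Since
$$H(x,y)-H(0,y)=x^2+\tfrac x2(y_1^2-y_2^2),$$
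it follows that $d_1=d_2=0$. Hence $H(0,y)=-\varphi(y_1,y_2)$ for a convex function $\varphi$.

Take derivatives in the sense of distributions. Concavity of $H(x,\cdot)$, as $x\to\pm1$, gives $\varphi_{11}\ge1$ and $\varphi_{22}\ge1$. So $\Delta\varphi\ge2$. On the other hand,
$$g=\tfrac34(y_1^2+y_2^2)+y_1y_2y_3+y_3^2-\varphi$$
is convex. Letting $y_3\to\mp1$ shows that the second derivatives of $\varphi$ along $(1,\pm1)/\sqrt2$ are at most $1/2$. So $\Delta\varphi\le1$, a contradiction.

**6. Separable and homogeneous structure.** For separable constraints the question has a global answer, with no assumption of smoothness or definiteness. Let $C=C_1\times\cdots\times C_n$ be a product of open intervals, and consider the program
$$\min_{x\in C}f_0(x)\quad\text{subject to}\quad\sum_{i=1}^nf_{ij}(x_i)\le0,\qquad j=1,\dots,m,$$
where all the functions are finite and convex. Put $f_i=(f_{i1},\dots,f_{im})$. On $C\times D$, with $D$ the positive orthant, the ordinary Lagrangian is
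$$K(x,y)=f_0(x)+\sum_{i=1}^n\langle y,f_i(x_i)\rangle .\tag{6.1}$$

Let $W_i\subset R^m$ be the span of the differences $f_i'(s)-f_i'(t)$ over points of differentiability. Since $f_i$ is locally Lipschitz, $W_i$ is the least subspace modulo which $f_i$ is affine.

We use Rado's theorem in its defect form [11,12]. It states that, for nonempty subsets $S_1,\dots,S_n$ of a finite-dimensional vector space,
$$\max_{v_i\in S_i}\dim\operatorname{span}\{v_1,\dots,v_n\}=\min_{I\subset\{1,\dots,n\}}\Big(|I|+\dim\operatorname{span}\bigcup_{i\notin I}S_i\Big).\tag{6.2}$$

PROPOSITION 6. *For the Lagrangian (6.1) and any $a,b\ge0$, the following are equivalent:*

(a) *$K$ has type $(a,b)$;*

(b) *$K$ has approximate type $(a,b)$;*

(c) *there is a set $I\subset\{1,\dots,n\}$ with $|I|\le b$ and $\dim\sum_{i\notin I}W_i\le a$.*

PROOF. Clearly (a) implies (b).

Assume (b). Condition (c) is trivial if $a\ge m$ or $b\ge n$. Otherwise take $T$ from Proposition 3. If each $f_i$ is differentiable at $x_i$, then the mixed Hessian exists, and its graph is spanned by the vectors $(e_i,f_i'(x_i))$. These vectors have rank at most $b$ modulo $T$.

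The points $x_i$ may be chosen independently of each other. So (6.2), applied in $(R^n\times R^m)/T$, gives a set $I$ such that
$$|I|+\dim\big((Z+T)/T\big)\le b,$$
where $Z$ is spanned by all the vectors $(e_i,f_i'(t))$ with $i\notin I$. In particular, $|I|\le b$. Put $W=\sum_{i\notin I}W_i$. Then $\dim Z=n-|I|+\dim W$, and therefore
$$b\ \ge\ |I|+\dim Z-\dim T=\dim W-a+b .$$
This proves (c).

Assume (c), and define $W$ in the same way. We can write
$$\sum_{i\notin I}f_i(x_i)=c+Bx+\phi(x),$$
where $B$ is linear, and $\phi$ takes values in $W$ and has convex components. Let $z$ range over $W$ and $w$ over $R^I$. Define
$$h(x,z)=f_0(x)\quad\text{if } x\in C\text{ and } z\ge\phi(x),$$
$$g(y,w)=-\langle c,y\rangle+\sum_{i\in I}\sup_{t\in C_i}\{tw_i-\langle y,f_i(t)\rangle\}\quad\text{if } y\ge0,$$
with the value $+\infty$ elsewhere. The inequalities are componentwise in $R^m$, and both functions are proper and convex. Use the coupling
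$$\langle Bx+z,y\rangle+\sum_{i\in I}x_iw_i .$$

The variables $z$ and $w$ do not interact, so the two images agree. The infimum is attained at $z=\phi(x)$. The supremum is attained when each $w_i$ is a subgradient of $\langle y,f_i(\cdot)\rangle$ at $x_i$. The resulting value is (6.1), which proves (a). ∎

Another application of (6.2) gives the least total number of auxiliary variables.

COROLLARY 6A. *The least value of $a+b$ for which (6.1) has type $(a,b)$, or approximate type $(a,b)$, is the largest rank of a system $v_1\in W_1,\dots,v_n\in W_n$.*

For example, if $f_{ij}(t)=c_{ij}t^2$ with $c_{ij}\ge0$, this number is the rank of the matrix $(c_{ij})$.

Now let $G\subset\{1,\dots,n\}\times\{1,\dots,m\}$ be a bipartite graph, and put
$$K_G(x,y)=\sum_{(i,j)\in G}y_jx_i^{2j}\qquad(x\in R^n,\ y>0).$$
The powers $t^{2j}$ are independent modulo affine functions. Hence $W_i$ is spanned by the unit vectors $e_j$ with $(i,j)\in G$.

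COROLLARY 6B. *The function $K_G$ has type $(a,b)$ if and only if $G$ has a vertex cover using at most $b$ of the indices $i$ and at most $a$ of the indices $j$. The least value of $a+b$ is the size of a maximum matching in $G$. Deciding from $(G,a,b)$ whether $K_G$ has type $(a,b)$ is NP-complete.*

PROOF. The first two assertions specialize Proposition 6 and Corollary 6A. A cover is a certificate, so the decision problem is in NP. For $a=m-s$ and $b=n-s$, a cover exists exactly when the bipartite complement of $G$ contains a complete subgraph with $s$ vertices on each side. That problem is NP-complete [4, Problem GT24]; see also [8] for the covering formulation. ∎

COROLLARY 6C. *Let $m\ge\lambda_0\ge\lambda_1\ge\cdots\ge\lambda_n=0$ be integers. There is a graph $G$ such that, for every $0\le b\le n$, the function $K_G$ has type $(a,b)$ if and only if $a\ge\lambda_b$. The same equivalence holds for approximate type.*

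PROOF. Take $G=\{(i,j)\mid j\le\lambda_{i-1}\}$. The spaces $W_i$ decrease with $i$, so the best choice in Proposition 6(c) is $I=\{1,\dots,b\}$. It leaves a space of dimension $\lambda_b$. ∎

Thus monotonicity and Proposition 1 are the only general restrictions on the set of types of a saddle function.

In Proposition 6 it was never necessary to couple $z$ with $w$. The gauges and antigauges of [10, §7] show that such coupling can produce a large saving for other functions.

*Example 2.* Let $\gamma(y)=(y_1\cdots y_m)^{1/m}$, and put $K(x,y)=|x|\,\gamma(y)$ for $x\in R^n$ and $y>0$. Then
$$K(x,y)=\min_{z\ge|x|}\ \max_{0\le w\le\gamma(y)}zw,$$
and the order of the two operations may be reversed. So $K$ has type $(1,1)$ in all dimensions. Its mixed Hessians are
$$M\dot x=\langle x/|x|,\dot x\rangle\nabla\gamma(y)\qquad(x\ne0).$$
This family is closed under $M\mapsto-M$, and the vectors $\nabla\gamma(y)$ span $R^m$.

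In $(R_{a,0})$, the subspace $T$ contains every graph. It is therefore all of $R^n\times R^m$, and $a=m$. In $(R_{0,b})$, the subspace $T$ lies in every graph. It is therefore $\{0\}$, and $b=n$. Hence one-sided representations of $K$, even approximate ones, need the full number of variables in Proposition 1, although one variable on each side suffices.

**7. Concluding comments.** The lower bounds allow arbitrary convex $h$ and $g$. They therefore remain valid under any of the structural restrictions considered in [10], such as linear, quadratic or homogeneous objectives over nonpolyhedral cones. The constructions in Propositions 1, 5 and 6 need not preserve such structure.

Two questions are left open. Example 1 shows that a global characterization for general saddle functions needs more than the rank condition, and we have given one only for the separable Lagrangians (6.1). Also, the proof of Proposition 3 uses compactness. It shows that the error below the threshold is bounded away from zero, but it does not estimate that error in terms of $n$ and $m$.

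## REFERENCES

[1] Abelson, H. (1980). Lower bounds on information transfer in distributed computations. J. Assoc. Comput. Mach. 27, 384-392.

[2] Chambolle, A., and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision 40, 120-145.

[3] Cox, B., Juditsky, A., and Nemirovski, A. (2015). Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles. arXiv:1506.02444.

[4] Garey, M. R., and Johnson, D. S. (1979). Computers and Intractability. Freeman, San Francisco.

[5] Goreinov, S. A., Tyrtyshnikov, E. E., and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. Linear Algebra Appl. 261, 1-21.

[6] Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248-264.

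[7] Juditsky, A., and Nemirovski, A. (2021). On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002.

[8] Kuo, S.-Y., and Fuchs, W. K. (1987). Efficient spare allocation for reconfigurable arrays. IEEE Design and Test of Computers 4, 24-31.

[9] Leontief, W. (1947). A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. Bull. Amer. Math. Soc. 53, 343-350.

[10] McLinden, L. (1977). Symmetric duality for structured convex programs. Technical Summary Report 1778, Mathematics Research Center, University of Wisconsin-Madison.

[11] Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. Proc. Cambridge Philos. Soc. 66, 513-515.

[12] Rado, R. (1942). A theorem on independence relations. Quart. J. Math. Oxford 13, 83-89.

[13] Rockafellar, R. T. (1967). Duality and stability in extremum problems involving convex functions. Pacific J. Math. 21, 167-187.

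[14] Rockafellar, R. T. (1970). Convex Analysis. Princeton University Press, Princeton.

[15] Schiele, P., Luxenberg, E., and Boyd, S. (2023). Disciplined saddle programming. arXiv:2301.13427.
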